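\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathbb Y}
\newcommand{\DD}{\mathbb D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\def\hat{\widehat}

\title{Kernel bounds determine the expected supremum of H\"older empirical
processes, up to a sharp factor $\sqrt{\log\log n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
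We study the expected supremum of the empirical process indexed by a H\"older
ball, for arbitrary smoothness $\alpha$, sample size $n$ and distribution on
$[0,1]^d$. It can always be bounded by enclosing the H\"older ball in the unit
ball of a reproducing kernel Hilbert space. We prove that the best such bound
exceeds the Rademacher complexity by a factor $O(\sqrt{\log\log n})$ at most.
It therefore gives the right powers of $n$ and of $\log n$ for every
distribution, however singular. We also prove that the factor
$\sqrt{\log\log n}$ is optimal for every integer $\alpha\ge2$ and every
$d\ge2\alpha+2$, whereas a constant suffices for non-integer $\alpha$. The
extremal distributions force the test functions to solve the wave equation
approximately. As an application, pairwise independent samples and stationary
reversible Markov chains with a spectral gap attain the i.i.d.\ rate of their
marginal distribution up to a factor $\log\log n$.
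\end{abstract}

\section{Introduction}

The error made by replacing a distribution $P$ on $[0,1]^d$ with the empirical
distribution $P_n$ of $n$ independent observations is often measured by
\[
 \Delta_n=\E\sup_{f\in\cH}|P_nf-Pf|,
\]
where $\cH$ is the unit ball of the H\"older space of smoothness $\alpha$. Two
methods are commonly used to bound this quantity.

The first one adds up the contributions of the different scales. It yields the
worst-case rate $n^{-(\frac\alpha d\wedge\frac12)}$, with an extra factor
$\log n$ when $\alpha=d/2$ \cite{Dudley,Kloeckner,Schreuder}. For the
Wasserstein distance it has been adapted to the geometry of $P$
\cite{WeedBach}, and it gives distribution-specific rates up to logarithmic
factors \cite{Feldman}. When $\alpha$ is an integer, the scales interact and
the logarithmic loss is real. For $\alpha=1$ and the uniform distribution on
the square, the method gives $n^{-1/2}\log n$, while the truth is
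$n^{-1/2}\sqrt{\log n}$ \cite{AKT}.

The second method encloses $\cH$, or a smoothed version of it, in the unit ball
of a reproducing kernel Hilbert space (RKHS), and then computes a variance. It
gives the right answer for the square \cite{AST,BobkovLedoux}; see
\cite{Talagrand} for the role of ellipsoids in matching theorems, and
\cite{SS} for embeddings of H\"older spaces in an RKHS. For the square, the
kernel comes from the Laplacian. For a general $P$ there is no obvious
candidate, and it is not clear that a good kernel exists.

We show that one always exists, and we find what the method loses. For every
$\alpha$, $d$, $n$ and every sample, the best kernel bound is within a factor
$C\sqrt{\log\log n}$ of the empirical Rademacher complexity. A population
version describes $\Delta_n+n^{-1/2}$, within a factor $C\log\log n$, by a
variational problem that involves no sampling. More surprisingly, the factor
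$\sqrt{\log\log n}$ is attained for all integers $\alpha\ge2$ as soon as
$d\ge2\alpha+2$. To our knowledge, neither the upper nor the lower estimate has
appeared in the literature. We do not determine the optimal factor when
$\alpha=1<d$, nor when $\alpha$ is an integer and $d\in\{2\alpha,2\alpha+1\}$.

Section~\ref{sec:primer} defines H\"older classes and kernel bounds.
Section~\ref{sec:tools} presents the two main tools. The theorems are stated in
Section~\ref{sec:main}, and Section~\ref{sec:ext} treats dependent
observations. The main proofs are in the appendix.

\subsection*{Notations}
We set $\cX=[0,1]^d$ and
\[
 q_n=\lceil\log\log(n+2)\rceil .
\]
The letters $c,C,C_1,\dots$ denote positive constants that depend only on
$\alpha$ and $d$; the first two may change from line to line. We write
$|\cdot|$ for Euclidean norms, $\preceq$ for the positive semidefinite order,
$D^\beta$ for the partial derivative of multi-index $\beta$ and order
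$|\beta|$, and $\nabla^kf$ for the tensor of derivatives of order $k$. The
variables $\sigma_i$ are independent random signs, and the $g_i$ are
independent standard Gaussian variables.

\section{A primer on H\"older classes and kernel bounds}\label{sec:primer}

\subsection{H\"older classes}
Let $l$ be the largest integer with $l<\alpha$. The class $\cH$ consists of the
functions $f\in C^l(\cX)$ such that
\[
 \max_{|\beta|\le l}\|D^\beta f\|_\infty+\max_{|\beta|=l}\,\sup_{x\ne y}
 \frac{|D^\beta f(x)-D^\beta f(y)|}{|x-y|^{\alpha-l}}\le1 .
\]
For integer $\alpha$, this amounts to bounding the weak derivatives up to order
$\alpha$. Each $f\in\cH$ has an extension to $\R^d$ that is supported in a
fixed cube and has H\"older norm at most $C$ \cite[Chapter VI]{Stein}. We use
it without further mention. The associated integral probability metric is
$d_\cH(P,Q)=\sup_{f\in\cH}|Pf-Qf|$.

Given an i.i.d.\ sample $X_1,\dots,X_n$ from $P$, put
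\[
 \Y_n(f)=\frac1n\sum_{i=1}^n\sigma_if(X_i),\qquad
 \hat R_n=\E_\sigma\sup_{f\in\cH}\Y_n(f),\qquad R_n=\E\hat R_n .
\]
Symmetrization, and Khintchine's inequality applied to $f=\pm1$, give
\begin{equation}\label{eq:sym}
 \tfrac12\Delta_n\le R_n\le2\Delta_n+n^{-1/2},\qquad \hat R_n\ge(2n)^{-1/2}.
\end{equation}
Thus $R_n$ is equivalent to $\Delta_n+n^{-1/2}$, and we work with $R_n$. By
Jensen's inequality, $R_n$ is non-increasing and $nR_n$ is non-decreasing.

\subsection{Kernel bounds}
By a kernel we mean a function $\kappa(x,y)=\sum_ih_i(x)h_i(y)$, with countably
many measurable $h_i$ and $\kappa(x,x)<\infty$. Its unit ball consists of the
functions $\sum_ib_ih_i$ with $\sum_ib_i^2\le1$. The empirical Rademacher
complexity of this ball is at most $n^{-1}(\sum_i\kappa(X_i,X_i))^{1/2}$
\cite{BM}. We optimize this classical bound.

\begin{definition}
The \emph{empirical kernel bound} is
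\[
 \hat K_n=\frac1n\inf\big\{\sqrt{\tr\mathbf K}:\ uu^\top\preceq\mathbf K
 \text{ for all }u=(f(X_i))_{i\le n},\ f\in\cH\big\}.
\]
The \emph{population kernel bound} is
\[
 \Lambda_n=\inf\Big\{\int e\,dP+\Big(\frac1n\int\kappa(x,x)\,dP(x)\Big)^{1/2}\Big\}.
\]
The last infimum is over the kernels $\kappa$ and measurable functions $e\ge0$
such that, outside a fixed $P$-null set, each $f\in\cH$ satisfies $|f-h|\le e$
for some $h$ in the unit ball of $\kappa$.
\end{definition}

In other words, one dominates $d_\cH$ by a maximum mean discrepancy, up to a
discretization error $e$. Such bounds only use second moments, as the next
lemma records.

\begin{lem}\label{lem:easy}
Fix the sample. Every random vector $\zeta\in\R^n$ with
$\E\zeta\zeta^\top\preceq I$ satisfies
\[
 \E_\zeta\sup_{f\in\cH}\frac1n\sum_{i=1}^n\zeta_if(X_i)\le\hat K_n .
\]
Moreover, $R_n\le\E\hat K_n\le\Lambda_n$.
\end{lem}

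\begin{proof}
For an admissible $\mathbf K$, we have
$\langle\zeta,u\rangle\le(\zeta^\top\mathbf K\zeta)^{1/2}$. This gives the
first claim, and $\hat R_n\le\hat K_n$. Let $(\kappa,e)$ be admissible, let
$\mathbf K_1=(\kappa(X_i,X_j))_{i,j}$, and let
$\mathbf K_2=(\sum_ie(X_i))\operatorname{diag}(e(X_i))$. By Cauchy--Schwarz,
each $u$ is a sum $u_1+u_2$ with $u_au_a^\top\preceq\mathbf K_a$. Hence
$(1+s)\mathbf K_1+(1+1/s)\mathbf K_2$ is admissible for every $s>0$.
Optimizing over $s$ gives $n\hat K_n\le\sqrt{\tr\mathbf K_1}+\sum_ie(X_i)$, and
it remains to take expectations.
\end{proof}

\section{Wavelets, truncation and dispersion}\label{sec:tools}

\subsection{Wavelets}
Fix a compactly supported orthonormal wavelet basis of $L^2(\R^d)$, of class
$C^{\lceil\alpha\rceil+1}$. An index $Q$ consists of a level $j=j(Q)\ge0$, a
position $x_Q\in2^{-j}\Z^d$ and one of finitely many types; the scaling
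functions are included in level $0$. We normalize the wavelets as
$\psi_Q(x)=\psi^{\rm type}(2^j(x-x_Q))$. They are supported within distance
$b2^{-j}$ of $x_Q$, for a constant $b$.

Let $J=\lceil\alpha^{-1}\log_2(n+2)\rceil$, so that $J+1\le Ce^{q_n}$. Let
$\cQ$ be the set of indices of level at most $J$ whose wavelets meet the fixed
cube of Section~\ref{sec:primer}, and let $V=\R^\cQ$. For $u\in V$, put
\[
 f_u=\sum_Qu_Q\psi_Q,\qquad f_{u,j}=\sum_{j(Q)<j}u_Q\psi_Q .
\]
We use the following standard facts \cite{Meyer}. If $u=u(f)\in V$ is the
coefficient vector of $f\in\cH$, then
\begin{equation}\label{eq:wav}
 |u_Q|\le C2^{-j(Q)\alpha},\qquad\|f-f_u\|_\infty\le C/n .
\end{equation}
If $\alpha$ is an integer, then also $\|\nabla^\alpha f_{u,j}\|_\infty\le C$
for all $j$. Conversely, a sum $\sum\pm2^{-j(Q)\alpha}\psi_Q$ belongs to $C\cH$
if it involves a single level, or if $\alpha$ is not an integer.

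\subsection{Truncation}
Let $\alpha$ be an integer. For $Q$ of level $j$, let $\cL_Q$ be the following
family of linear forms on $V$:
\[
 u\mapsto2^{j\alpha}u_Q,\qquad u\mapsto D^\beta f_{u,j}(x_Q)\quad(|\beta|=\alpha).
\]
Say that an index $Q'$ of level $j'$ \emph{precedes} $Q$ if $j'\le j$ and
$|x_Q-x_{Q'}|\le8b(2^{-j'}-2^{-j})$. This relation is reflexive and transitive,
and each index has at most $C(J+1)$ predecessors. Given $u\in V$ and $t>0$, we
\emph{keep} $Q$ if $|\lambda(u)|\le t$ for all $\lambda\in\cL_{Q'}$ and all
$Q'$ preceding $Q$.

\begin{lem}[Truncation]\label{lem:trunc}
The function $\tilde f_u=\sum_{Q\text{ kept}}u_Q\psi_Q$ belongs to $Ct\,\cH$.
\end{lem}

This is a stopping-time argument in the spirit of \cite{AKT} and of Lipschitz
truncation \cite{AF}. What matters here is that the decision to keep a
coefficient depends on only $O(\log n)$ linear forms.

\subsection{Dispersion}
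Write $\Box=\partial_t^2-\Delta_y$ for the wave operator in the variables
$(t,y)\in\R\times\R^3$. Bounded solutions of $\Box h=0$ include the plane
waves, whose restrictions to a grid at time $0$ form a complete orthogonal
system. Nevertheless, they correlate poorly with independent noise on the grid.

\begin{lem}[Dispersion]\label{lem:disp}
For an integer $r\ge1$, let $\mathcal W_r$ be the set of smooth solutions of
$\Box h=0$ on $[-10r,10r]^4$ with $|h|,|\nabla h|,|\nabla^2h|\le1$. Then
\[
 \E\sup_{h\in\mathcal W_r}\ \sum_{p\in\{0,\dots,r-1\}^3}g_p\,h(0,p)
 \le\frac{Cr^3}{\sqrt{\log(2r)}} .
\]
\end{lem}

\section{Main results}\label{sec:main}

The first theorem holds without any assumption on the distribution.

\begin{theorem}\label{thm:upper}
Let $\alpha>0$ and $d,n\ge1$. For all points $X_1,\dots,X_n\in\cX$,
\begin{equation}\label{eq:sample}
 \hat R_n\le\hat K_n\le C\sqrt{q_n}\,\hat R_n .
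\end{equation}
For every distribution $P$ on $\cX$,
\begin{equation}\label{eq:pop}
 R_n\le\Lambda_n\le Cq_n\,R_{nq_n}\le Cq_n\,R_n .
\end{equation}
If $\alpha$ is not an integer, or if $\alpha>d/2$, both statements hold with
$q_n$ replaced by $1$.
\end{theorem}

The last assertion is an easy consequence of the wavelet facts. The content of
the theorem is the case of integers $\alpha\le d/2$. Since $R_{nq_n}$ refers to
a larger sample, the middle inequality of \eqref{eq:pop} is also a loss of
$\sqrt{q_n}$ in the natural normalization: it reads
$\sqrt n\,\Lambda_n\le C\sqrt{q_n}\,\sqrt m\,R_m$ with $m=nq_n$.

The second theorem shows that this loss is real.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge2$ be an integer and let $d\ge2\alpha+2$. For every $n$, there is
a finitely supported distribution $P$ on $\cX$ such that
\[
 \sqrt n\,\Lambda_n\ \ge\ \sqrt n\,\E\hat K_n\ \ge\
 c\sqrt{q_n}\,\sup_{m\ge n}\sqrt m\,R_m .
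\]
In particular, \eqref{eq:sample} and the inequality
$\Lambda_n\le Cq_nR_{nq_n}$ are optimal up to constants.
\end{theorem}

Together, the two theorems give
\[
 \sup_P\frac{\E\hat K_n}{\Delta_n+n^{-1/2}}\asymp
 \begin{cases}
  1&\text{if $\alpha$ is not an integer, or $d<2\alpha$},\\
  \sqrt{\log\log n}&\text{if $\alpha\in\{2,3,\dots\}$ and $d\ge2\alpha+2$}.
 \end{cases}
\]

Let us describe the distributions of Theorem~\ref{thm:lower} informally. They
have many generations of atoms, at well separated scales. Between two
generations, the support is cut into thin slabs parallel to characteristic
hyperplanes of $\Box$. In the gaps between slabs, a test function can reset
most components of $\nabla^\alpha f$, and each generation can use these
components in full. It cannot reset $\nabla^{\alpha-2}\Box f$, which all the
generations must share. So, within a generation, the test function has to be
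close to a wave. A kernel bound must account for all plane waves, whereas
independent noise is subject to Lemma~\ref{lem:disp}.

\begin{rem}
Truncating a random series and absorbing the remainder is a classical way of
proving inequalities of cotype $2$; see for instance \cite{Bourgain}. The slab
construction uses laminates, as in the counterexamples to $L^1$ estimates of
\cite{CFM}, together with an elementary case of the div--curl lemma
\cite{Tartar}.
\end{rem}

\section{Some extensions}\label{sec:ext}

Because kernel bounds only use second moments, Theorem~\ref{thm:upper}
transfers any i.i.d.\ rate to dependent data, however that rate was obtained.

\begin{cor}\label{cor:dep}
Let $Y_1,\dots,Y_n$ all have distribution $P$, and let $P_n^Y$ be their
empirical distribution. Assume that
$\operatorname{Var}(\sum_ih(Y_i))\le\gamma n\,Ph^2$ for some $\gamma\ge1$ and
all $h\in L^2(P)$. Then
\[
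 \E\,d_\cH(P_n^Y,P)\le C\sqrt\gamma\,q_n\,(\Delta_n+n^{-1/2}).
\]
The factor $q_n$ can be omitted if $\alpha$ is not an integer or $\alpha>d/2$.
It cannot be replaced by a constant under the assumptions of
Theorem~\ref{thm:lower}.
\end{cor}

The hypothesis holds with $\gamma=1$ for pairwise independent observations. It
holds with $\gamma=2/\delta$ for a stationary reversible Markov chain with
spectral gap $\delta$.

\section{Appendix: proofs}

\subsection{Proof of Lemma~\ref{lem:trunc}}
Kept coefficients satisfy $|u_Q|\le t2^{-j(Q)\alpha}$. So the derivatives of
$\tilde f_u$ of order less than $\alpha$ are bounded by $Ct$, and it remains to
bound $\nabla^\alpha\tilde f_u(x)$ at a fixed point $x$.

Among the kept indices with $x\in\operatorname{supp}\psi_Q$, take one, $Q$, of
maximal level $j$. If there is none, there is nothing to prove. Suppose that
$Q'$ has level $j'<j$ and that $\operatorname{supp}\psi_{Q'}$ meets the segment
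$[x,x_Q]$. Then
\[
 |x_Q-x_{Q'}|\le b2^{-j}+b2^{-j'}\le8b(2^{-j'}-2^{-j}).
\]
So $Q'$ precedes $Q$, and it is kept by transitivity. This has two
consequences. First, $\nabla^\alpha\tilde f_u(x)$ differs from
$\nabla^\alpha f_{u,j}(x)$ only by kept terms of level $j$, which contribute at
most $Ct$. Second,
\[
 |\nabla^\alpha f_{u,j}(x)-\nabla^\alpha f_{u,j}(x_Q)|
 \le b2^{-j}\sum_{j'<j}Ct2^{j'}\le Ct .
\]
Finally, $|\nabla^\alpha f_{u,j}(x_Q)|\le Ct$ because $Q$ is kept. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
In view of Lemma~\ref{lem:easy} and the monotonicity of $R_n$, only the upper
bounds on $\Lambda_n$ and $\hat K_n$ need a proof. Write $q=q_n$. We start with
$\Lambda_n$. Equip $L^1(P)$ with the equivalent norm
\[
 \|T\|_*=\inf_{T=T'+T''}\big\{\|T'\|_{L^1(P)}+n^{-1/2}\|T''\|_{L^2(P)}\big\}.
\]
Its dual norm is $\max(\|\phi\|_{L^\infty(P)},\sqrt n\,\|\phi\|_{L^2(P)})$.

\paragraph{Step 1: linear decompositions give kernels.}
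Let $\cL$ be a finite family of linear forms that spans $V^*$ and satisfies
$|\lambda(u(f))|\le C$ for all $\lambda\in\cL$ and $f\in\cH$. Define
\[
 Z=\inf\Big\{\sum_{\lambda\in\cL}\|T_\lambda\|_*:\
 f_u=\sum_{\lambda\in\cL}\lambda(u)T_\lambda\ \ P\text{-a.e., for all }u\in V\Big\}.
\]
Given such a decomposition and splittings $T_\lambda=T'_\lambda+T''_\lambda$,
put $s_\lambda=\|T_\lambda''\|_{L^2(P)}$, $s=\sum_\lambda s_\lambda$, and
\[
 e=\frac Cn+C\sum_\lambda|T'_\lambda|,\qquad
 \kappa(x,y)=C^2s\sum_{s_\lambda>0}\frac{T''_\lambda(x)T''_\lambda(y)}{s_\lambda}.
\]
This pair is admissible by \eqref{eq:wav}, and $\int\kappa(x,x)\,dP=C^2s^2$.
Therefore
\begin{equation}\label{eq:LZ}
 \Lambda_n\le C(Z+1/n).
\end{equation}
By \eqref{eq:sym}, the term $1/n$ is at most $CR_{nq}$.

\paragraph{Step 2: sums over wavelets.}
We claim that $\|T\|_*\le C\,\E|\Y_n(T)|$. Take $\phi$ of dual norm at most $1$
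with $\phi T\ge0$ and $P(\phi T)=\|T\|_*$. Since $P\cos\phi\ge1-1/(2n)$,
\[
 \E|\Y_n(T)|\ge\E\Big[\Y_n(T)\sin\Big(\sum_i\sigma_i\phi(X_i)\Big)\Big]
 =P(T\sin\phi)(P\cos\phi)^{n-1}\ge c\|T\|_* .
\]
Give $\psi_Q$ the sign of $\Y_n(\psi_Q)$ in the sums described after
\eqref{eq:wav}. This yields
\begin{equation}\label{eq:levels}
 \sum_{Q\in\cQ}2^{-j(Q)\alpha}\|\psi_Q\|_*\le
 \begin{cases}
  CR_n&\text{if $\alpha$ is not an integer},\\
  C(J+1)R_n&\text{in all cases}.
 \end{cases}
\end{equation}
If $\alpha>d/2$, Cauchy--Schwarz bounds the left-hand side by
$Cn^{-1/2}\sum_j2^{j(d/2-\alpha)}\le CR_n$. Taking the forms
$u\mapsto2^{j(Q)\alpha}u_Q$ in Step 1, we get $\Lambda_n\le CR_n$ whenever
$\alpha$ is not an integer or $\alpha>d/2$.

\paragraph{Step 3: integer smoothness.}
Now take $\cL=\bigcup_Q\cL_Q$. The number $Z$ is the norm of the map
$x\mapsto(u\mapsto f_u(x))$ in $L^1(P;V^*)$, viewed as a quotient of the
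$\ell^1$-sum of copies of $(L^1(P),\|\cdot\|_*)$. By Hahn--Banach, there is a
bounded measurable $\Theta\colon\cX\to V$ such that
\[
 Z=\int f_{\Theta(x)}(x)\,dP(x),\qquad|\lambda(\Theta)|\le1,\qquad
 \int\lambda(\Theta)^2\,dP\le\frac1n\qquad(\lambda\in\cL).
\]
Let $m=nq$ and $u=\sum_{i\le m}\sigma_i\Theta(X_i)$. Then $\E\Y_m(f_u)=Z$.
Since $\cosh s\le1+s^2$ on $[-1,1]$, for all $\lambda$ and $i$ we have
\[
 \E[\cosh\lambda(u)\mid X_i]\le2(1+1/n)^m\le2e^q .
\]
Apply Lemma~\ref{lem:trunc} with $t=10q$. Given $X_i$, a fixed $Q$ is discarded
with probability at most $C(J+1)e^{q-t}\le Ce^{-8q}$. Let
$U_Q=2^{j(Q)\alpha}|u_Q|\mathbf 1\{Q\text{ is discarded}\}$. By
Cauchy--Schwarz and $s^4\le C\cosh s$,
\[
 \E[U_Q^2\mid X_i]\le Ce^{q/2}e^{-4q}\le C(J+1)^{-2}.
\]
It follows that $\E[U_Q|\Y_m(T)|]$ is at most $C(J+1)^{-1}\|T\|_{L^1(P)}$, and
also at most $C(J+1)^{-1}m^{-1/2}\|T\|_{L^2(P)}$. Hence it is at most
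$C(J+1)^{-1}\|T\|_*$. With \eqref{eq:levels}, we obtain
\[
 Z\le\E\Y_m(\tilde f_u)+\sum_Q2^{-j(Q)\alpha}\,\E[U_Q|\Y_m(\psi_Q)|]
 \le CqR_m+CR_n .
\]
Since $R_n\le qR_m$, this and \eqref{eq:LZ} prove \eqref{eq:pop}.

\paragraph{Step 4: a fixed sample.}
Identify a function with its vector of values at $X_1,\dots,X_n$, and now put
$\|T\|_*=|T|/n$ on $\R^n$. Define $Z$ as in Step 1. The kernel of Step 1 with
$T'_\lambda=0$, together with the matrix $(C^2/n)I$ for the remainder in
\eqref{eq:wav}, gives $\hat K_n\le C(Z+1/n)$. Step 2 holds with $\hat R_n$ in
place of $R_n$, by Khintchine's inequality.

For integer $\alpha$, duality gives $\Theta_1,\dots,\Theta_n\in V$ such that
$Z=n^{-1}\sum_if_{\Theta_i}(X_i)$ and $\sum_i\lambda(\Theta_i)^2\le1$ for all
$\lambda\in\cL$. Put $u=\sum_i\sigma_i\Theta_i$, so that
$\E_\sigma\Y_n(f_u)=Z$. Hoeffding's inequality gives
$\mathbb P(|\lambda(u)|>t)\le2e^{-t^2/2}$. So the threshold $t=4\sqrt q$
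already ensures that
$\E U_Q^2\le C((J+1)e^{-8q})^{1/2}\le C(J+1)^{-2}$. As in Step 3,
$Z\le C\sqrt q\,\hat R_n+C\hat R_n$, which proves \eqref{eq:sample}. \qed

\subsection{Proof of Lemma~\ref{lem:disp}}
We may assume that $r$ is large. Put $\eps=1/\log r$ and $\tau=\sqrt{\log r}$.
Convolutions and inner products are taken in the variable $y$.

\paragraph{Reduction.}
Let $\varphi$ be a smooth radial probability density supported in the ball of
radius $\eps$, with $\|\varphi\|_2\le C\eps^{-3/2}$. Replacing $h$ by
$\varphi*\varphi*h$ changes the expectation by at most $C\eps r^3$. Cutting off
the Newtonian potential gives $\delta_0=B_0+\Delta B_1$, where
$B_0,B_1\in L^2(\R^3)$ are radial and supported in the ball of radius $1/2$.
Both $h$ and $\Delta_yh$ are bounded solutions. So it suffices to bound
$\E\sup_h\langle u,\varphi*h(0)\rangle$ over solutions with $|h|\le1$, where
\[
 u=\sum_pg_pB(\cdot-p),\qquad B\in\{B_0*\varphi,\ B_1*\varphi\}.
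\]
The function $B$ is smooth, radial and supported in the unit ball, with
$\|B\|_2\le C$ and $\|B\|_\infty\le C\eps^{-3/2}$.

We may also take $h$ even in $t$. Let $h_0$ be $h(0)$ extended by zero, so that
$\|h_0\|_2\le Cr^{3/2}$. Let $U_t=\cos(t\sqrt{-\Delta})$, a contraction of
$L^2$. By finite speed of propagation, $h(t)=U_th_0$ on $[-5r,5r]^3$ for
$0\le t\le r$, and $u_t=U_tu$ is supported in $[-3r,3r]^3$. Since
$2U_t^2=I+U_{2t}$,
\begin{equation}\label{eq:prop}
 \langle u,\varphi*h(0)\rangle
 =2\langle u_t,\varphi*h(t)\rangle-\langle U_{2t}u,\varphi*h_0\rangle .
\end{equation}
We average this identity over $t\in\mathcal T=20\Z\cap[r/2,r]$.

The formula for radial waves reads
$U_tB(y)=(|y|-t)B(||y|-t|)/(2|y|)$ for $t\ge2$. So $U_tB$ is supported in the
shell $||y|-t|\le1$, and it is bounded by $C\eps^{-3/2}/t$. In particular, the
functions $U_{2t}B$, $t\in\mathcal T$, have disjoint supports. Hence
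$\E\|\operatorname{avg}_tU_{2t}u\|_2^2\le Cr^2$, and the last term of
\eqref{eq:prop} contributes at most $Cr^{5/2}$.

\paragraph{Covariances.}
Let $\Gamma_{st}(y,y')=\E u_s(y)u_t(y')=\sum_pU_sB(y-p)\,U_tB(y'-p)$, and let
$v_t(y)^2=\Gamma_{tt}(y,y)$. Since the $U_t$ are contractions,
\[
 \int v_t^2\le Cr^3,\qquad
 \|\Gamma_{st}\|_{L^2(\R^6)}\le\|\Gamma_{00}\|_{L^2(\R^6)}\le Cr^{3/2}.
\]
Let $s\ne t$ in $\mathcal T$. The two shells centered at $y$ and $y'$ meet only
if $|y-y'|\ge|s-t|-2$. Even after they are thickened by $1$, their intersection
has volume at most $Cr^2/|y-y'|$. Indeed, in terms of the distances $\rho,\rho'$
to the centers, the volume element is $2\pi\rho\rho'\,d\rho\,d\rho'/|y-y'|$.
This bounds the number of lattice points that contribute, and gives
\[
 \|\Gamma_{st}\|_\infty\le C\eps^{-3}/|s-t| .
\]

\paragraph{Thresholding.}
Define
$\theta(x)=\sqrt{\pi/2}\,e^{\tau^2/2}\operatorname{sign}(x)\mathbf 1\{|x|>\tau\}$.
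For a standard Gaussian variable $g$,
\[
 \E\,g\theta(g)=1,\qquad\E|\theta(g)|\le1/\tau,\qquad\E\theta(g)^2\le C\sqrt r .
\]
Write $u_t=\nu_t+e_t$, where $\nu_t=v_t\theta(u_t/v_t)$ on $\{v_t\ge\eps\}$ and
$\nu_t=u_t$ elsewhere. Then
\[
 \E\|\nu_t\|_1\le Cr^3(\tau^{-1}+\eps)\le Cr^3/\sqrt{\log r}.
\]
As $|h|\le1$, this bounds the contribution of $\nu_t$ to \eqref{eq:prop}.

The function $x-\theta(x)$ has no Hermite component of degree $0$ or $1$. If
$g,g'$ are standard Gaussian with correlation $\rho$, the Hermite expansion
therefore gives $|\E(g-\theta(g))(g'-\theta(g'))|\le C\sqrt r\rho^2$. Thus
\[
 |\E e_s(y)e_t(y')|\le C\sqrt r\,\eps^{-2}\,\Gamma_{st}(y,y')^2 .
\]
Put $E_t=\varphi*U_te_t$, so that
$\langle e_t,\varphi*h(t)\rangle=\langle E_t,h_0\rangle$. We have
$\E\|E_t\|_2^2\le Cr^{7/2}$. For $s\ne t$,
\[
 \E\langle E_s,E_t\rangle=\iint\E[e_s(y)e_t(y')]\;
 U_sU_t(\varphi*\varphi)(y-y')\,dy\,dy' .
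\]
On $[-3r,3r]^3\times\R^3$, the second factor has $L^2$ norm at most
$Cr^{3/2}\eps^{-3/2}$. The first one has $L^2$ norm at most
$C\sqrt r\eps^{-2}\|\Gamma_{st}\|_\infty\|\Gamma_{st}\|_{L^2}$. So
$|\E\langle E_s,E_t\rangle|\le C\eps^{-7}r^{7/2}/|s-t|$, and
\[
 \E\|\operatorname{avg}_tE_t\|_2^2\le Cr^{5/2}\log^8r .
\]
The $e_t$ therefore contribute at most $Cr^{11/4}\log^4r$ to the average of
\eqref{eq:prop}. This finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Write $k=\alpha$ and $x=(t,y,z)\in\R\times\R^3\times\R^{d-4}$, and put
\[
 \DD f=\nabla^{k-2}\Box f .
\]
A vector $\omega=(\omega_t,\omega_y,\omega_z)$ is \emph{null} if
$\omega_t^2=|\omega_y|^2$. Let $I_\rho$ denote piecewise polynomial
interpolation on the cubes $\rho p+[0,\rho)^d$, $p\in\Z^d$, with degree less
than $k$ in each variable and nodes
$\rho p+\rho\{0,\frac1k,\dots,\frac{k-1}k\}^d$. We use Lemmas~\ref{lem:osc}
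and~\ref{lem:block}, which are stated and proved in Section~\ref{sec:add}.

\paragraph{Step 1: the construction.}
Fix null vectors $\omega_1,\dots,\omega_{m_0}$ such that the tensors
$\omega_i^{\otimes k}$ form a basis of
$\operatorname{span}\{\omega^{\otimes k}:\omega\text{ null}\}$. Fix smooth
$1$-periodic functions $\Phi\ge0$ and $\Psi$ on $\R$, such that $\Phi$ has mean
$1$ and is supported in $[0,1/4]+\Z$, and $\Psi^{(k)}=1$ on this set.

Let $M$ be a large power of $2$, let $C_1$ be the integer of
Lemma~\ref{lem:block}, and put
\[
 L=M^{2C_1+d+2},\qquad N=L^2,\qquad\eps=2^{-L^3},\qquad
 \ell_j=\eps^{j(m_0+1)},\qquad s_j=\frac{\ell_j}{4L}.
\]
Define $a_0=1$ and, for $0\le j<N$,
\[
 a_{j+1}(x)=a_j(x)\prod_{i=1}^{m_0}
 \Phi\Big(\frac{\omega_i\cdot x}{\ell_j\eps^i}\Big).
\]
We write $\eta$ for any quantity of the form $e^{CL^2}\eps$. It tends to $0$
faster than any power of $1/L$. A partial product of the factors above is
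bounded by $e^{CL^2}$, and its gradient is bounded by $\eta/\delta$, where
$\delta$ is the scale of the next factor. Likewise
$|\nabla a_j|\le\eta/\ell_j$. Removing the factors one at a time with
Lemma~\ref{lem:osc}(i), starting from the finest, gives
$\int_\cX a_j=1+O(\eta)$.

For $0\le j<N$, partition $[0,1)^d$ into cubes $D=x_D+[0,\ell_j)^d$. The
\emph{atoms of generation $j$} and their weights are
\[
 x=x_D+s_jp,\quad p\in S=\{2L\}\times\{L,\dots,3L-1\}^{d-1},\qquad
 w_x=\frac{a_j(x_D)\,\ell_j^d}{|S|\,s_j^k}.
\]
Atoms of different generations are regarded as distinct, even if their
locations coincide. In each generation,
\begin{equation}\label{eq:mass}
 \sum_xs_j^kw_x=\sum_Da_j(x_D)\ell_j^d=1+O(\eta).
\end{equation}
We shall prove the following two estimates, where the sums are over all atoms
and $(\zeta_x)$ is a suitable orthonormal family of bounded centered random
variables:
\begin{equation}\label{eq:goal}
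 \E\sup_{f\in\cH}\sum_xw_xg_xf(x)\le\frac{CN}{\sqrt{\log M}},\qquad
 \E\sup_{f\in\cH}\sum_xw_x\zeta_xf(x)\ge cN .
\end{equation}
Let $\Xi_j(f)=\sum w_xg_xf(x)$, the sum being over generation $j$. We split it
as $\Xi_j(I_{Ms_j}f)+\Xi_j(f-I_{Ms_j}f)$.

\paragraph{Step 2: the coarse part.}
For dyadic $\rho$ with $M\le\rho<1/s_j$, the function
$(I_{\rho s_j}-I_{2\rho s_j})f$ is a polynomial of bounded degree on each cube
$E$ of side $\rho s_j$, and it is bounded by $C(\rho s_j)^k$. The same holds
for $I_1f$, with $\rho=1/s_j$. Hence
\[
 \E\sup_{f\in\cH}\Xi_j(I_{Ms_j}f)\le
 C\sum_\rho(\rho s_j)^k\sum_E\Big(\sum_{x\in E}w_x^2\Big)^{1/2}.
\]
A cube $E$ that contains atoms contains $n_E\ge c\rho^{d-1}$ of them, counting
those of weight zero. By \eqref{eq:mass} and the bounds on $a_j$ and
$\nabla a_j$,
\[
 \sum_En_E\max_{x\in E}s_j^kw_x\le2+e^{CL^2}\min(1,\rho\eps).
\]
Now $(\sum_{x\in E}w_x^2)^{1/2}\le n_E^{1/2}\max_{x\in E}w_x$, and
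$k-(d-1)/2\le-1/2$. We obtain
\begin{equation}\label{eq:coarse}
 \E\sup_{f\in\cH}\Xi_j(I_{Ms_j}f)\le
 C\sum_\rho\rho^{-1/2}\big(1+e^{CL^2}\min(1,\rho\eps)\big)\le CM^{-1/2}.
\end{equation}

\paragraph{Step 3: the fine part.}
The set $S$ is a disjoint union of translates, by vectors of $M\Z^d$, of the
block $S_M$ of Lemma~\ref{lem:block}. Fix the Gaussian variables. Apply that
lemma on each block of each cube $D$ to $p\mapsto s_j^{-k}f(x_D+s_jp)$. This
gives, uniformly in $f\in\cH$,
\[
 \Big|\Xi_j(f-I_{Ms_j}f)-\sum_Da_j(x_D)\int_DV_j\cdot\DD f\Big|\le Z_j,
 \qquad\E Z_j\le\frac C{\sqrt{\log M}} .
\]
Here $V_j(x_D+s_jp)$ is $(4L)^d/|S|=2^{d+1}L$ times the sum of the translated
fields $v$ attached to the blocks of $D$. So $V_j$ is smooth and compactly
supported inside the cubes. It satisfies $|V_j|+s_j|\nabla V_j|\le G_j$, where
\[
 G_j(x)=CLM^{C_1}\sum_{\text{blocks within }CMs_j\text{ of }x}|g_{\rm block}| .
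\]
All the blocks lie in the hyperplanes $t\in\ell_j(\Z+\frac12)$. Therefore
\[
 \E G_j(x)^2\le CL^2M^{2C_1+d}\,\pi(t/\ell_j),
\]
where $\pi$ is a $1$-periodic $C^1$ function with $0\le\pi\le1$,
$|\pi'|\le CL$ and mean at most $CM/L$.

Replace $a_j(x_D)$ by $a_j(x)$, at a cost $\eta\int G_j$. Then insert the
remaining factors of $a_N$ one at a time, from the coarsest to the finest. By
Lemma~\ref{lem:osc}(ii), each insertion costs at most $\eta\int G_j$. Thus
\[
 \Big|\Xi_j(f-I_{Ms_j}f)-\int_\cX a_NV_j\cdot\DD f\Big|\le Z_j+\eta\int_\cX G_j .
\]
All the generations now involve the same density $a_N$, so they can cancel one
another. By symmetry, we may multiply the $\Xi_j$ by independent signs
$\sigma_j$. Averaging first over these signs gives
\[
 \E\sup_{f\in\cH}\sum_j\Xi_j(f-I_{Ms_j}f)\le\frac{CN}{\sqrt{\log M}}+\eta
 +C\,\E\int_\cX a_N\Big(\sum_jG_j^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:osc}(i) and $|\nabla a_j|\le\eta/\ell_j$,
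\[
 \int_\cX a_N\,\pi(t/\ell_j)\le\int_\cX a_j\,\pi(t/\ell_j)+\eta\le CM/L .
\]
By Cauchy--Schwarz, the last expectation is thus at most
$C(NLM^{2C_1+d+1})^{1/2}=CNM^{-1/2}$. Together with \eqref{eq:coarse}, this
proves the first half of \eqref{eq:goal}.

\paragraph{Step 4: plane waves.}
Independently for each cube $D$ of each generation, draw $(\omega_y,\omega_z)$
uniformly from $[-\pi,\pi]^{d-1}$ and draw a uniform phase $\vartheta_D$. Let
$\omega_D=(|\omega_y|,\omega_y,\omega_z)$, a null vector. For the atom
$x=x_D+s_jp$, put
\[
 \zeta_x=\sqrt2\cos(\omega_D\cdot p+\vartheta_D).
\]
These variables are centered and orthonormal.

Fix a smooth $\chi$ with compact support in $(0,4)^d$ and equal to $1$ on
$[1,3]^d$. Define
\[
 f_D(x_D+s_jp)=s_j^k\,\chi(p/L)\cos(\omega_D\cdot p+\vartheta_D),\qquad p\in\R^d.
\]
Since $\omega_D$ is null and bounded,
$\nabla^kf_D=\sum_ib_i\,\omega_i^{\otimes k}+O(1/L)$, where the functions $b_i$
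are supported in $D$ and satisfy $|\nabla^lb_i|\le Cs_j^{-l}$ for $l\le k+1$.
Put
\[
 \tilde f_D(x)=f_D(x)-\sum_{i=1}^{m_0}(\ell_j\eps^i)^k\,b_i(x)\,
 \Psi\Big(\frac{\omega_i\cdot x}{\ell_j\eps^i}\Big).
\]
Then $\nabla^k\tilde f_D=\sum_ib_i(1-\Psi^{(k)})\,\omega_i^{\otimes k}+O(1/L)$,
with $\Psi^{(k)}$ evaluated at the same arguments. Hence
\begin{equation}\label{eq:heal}
 |\nabla^k\tilde f_D|\le C\ \text{ everywhere},\qquad
 |\nabla^k\tilde f_D|\le C/L\ \text{ on }\{a_{j+1}>0\}.
\end{equation}
Moreover, $|\nabla^l\tilde f_D|\le Cs_j^{k-l}$ for $l<k$,
$|\nabla^{k+1}\tilde f_D|\le C\eps/\ell_{j+1}$, and
$|\tilde f_D-f_D|\le\eta s_j^k$. The random function $\tilde f_D$ is symmetric,
because shifting $\vartheta_D$ by half a period changes its sign.

For a constant $A$, define $F_0=0$ and
\[
 F_{j+1}=F_j+\sum_{D\text{ of generation }j}
 \mathbf 1\{|\nabla^kF_j(x_D)|\le A\}\,\tilde f_D .
\]
Call $D$ active if this indicator equals $1$. Since
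$|\nabla^{k+1}F_j|\le C\eps/\ell_j$, we have $|\nabla^kF_j|\le A+1$ on every
active cube. By induction, $|\nabla^kF_N|\le A+C$ everywhere. The derivatives
of lower order are bounded by $C\sum_js_j\le C$.

If $a_j(x_D)>0$, then $(\nabla^kF_i(x_D))_{i\le j}$ is a martingale, and its
increments are bounded by $C/L$ in view of \eqref{eq:heal}. So
$\E|\nabla^kF_j(x_D)|^2\le CN/L^2=C$. We fix $A$ so that each such cube is
active with probability at least $1/2$. Then $F_N\in C\cH$.

Let $x$ be an atom of positive weight in $D$. The variable $\zeta_x$ and the
function $\tilde f_D$ are independent of $F_j$, and
$|F_N-F_{j+1}|\le\eta s_j^k$. Therefore
\[
 \E[\zeta_xF_N(x)]\ge\Big(\frac1{2\sqrt2}-\eta\Big)s_j^k\ge\frac{s_j^k}4 .
\]
Summing with \eqref{eq:mass} proves the second half of \eqref{eq:goal}.

\paragraph{Step 5: the distribution.}
Let $W^2=\sum_xw_x^2$, $p_x=w_x^2/W^2$ and $P=\sum_xp_x\delta_x$. Both $W$ and
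the number $n_0$ of atoms are at most $e^{CL^5}$. In a sample of size $m$, let
$n_x$ be the number of occurrences of the atom $x$. Then
\[
 \E\,|\sqrt{n_x}-\sqrt{mp_x}|\le1 .
\]
Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. So
\eqref{eq:goal} gives
\[
 mR_m\le C\,\E\sup_{f\in\cH}\sum_x\sqrt{n_x}\,g_xf(x)
 \le\frac{C\sqrt m\,N}{W\sqrt{\log M}}+Cn_0 .
\]
For $m=n$, apply Lemma~\ref{lem:easy}, giving the multiplier
$\zeta_x/\sqrt{n_x}$ to each occurrence of $x$. The second moment matrix of
these multipliers is an orthogonal projection. So
\[
 n\,\E\hat K_n\ge\E\sup_{f\in\cH}\sum_x\sqrt{n_x}\,\zeta_xf(x)
 \ge\frac{c\sqrt n\,N}W-Cn_0 .
\]
If $m\ge n\ge e^{C_2L^5}$ with $C_2$ large enough, the terms $Cn_0$ are
absorbed, and
\begin{equation}\label{eq:final}
 \sqrt m\,R_m\le\frac{CN}{W\sqrt{\log M}},\qquad
 \sqrt n\,\E\hat K_n\ge\frac{cN}W .
\end{equation}
For large $n$, choose the largest $M$ with $e^{C_2L^5}\le n$. Then
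$\log M\ge cq_n$, and the theorem follows. For the finitely many remaining
values of $n$, a Dirac mass suffices. \qed

\subsection{Proof of Corollary~\ref{cor:dep}}
If $(\kappa,e)$ is admissible and $\kappa(x,y)=\sum_ih_i(x)h_i(y)$, then
\[
 d_\cH(P_n^Y,P)\le P_n^Ye+Pe+\Big(\sum_i(P_n^Yh_i-Ph_i)^2\Big)^{1/2}.
\]
So $\E\,d_\cH(P_n^Y,P)\le2\sqrt\gamma\,\Lambda_n$. The upper bounds now follow
from Theorem~\ref{thm:upper} and \eqref{eq:sym}.

For the last claim, fix $M$ in the previous proof. For large $n$,
\[
 \tilde P=P+n^{-1/2}\sum_x\sqrt{p_x}\,\zeta_x(\delta_x-P)
\]
is a random probability measure with mean $P$. Given $\tilde P$, draw the $Y_i$
independently from it. The hypothesis of the corollary holds with $\gamma=2$.
By Jensen's inequality, \eqref{eq:goal}, \eqref{eq:final} and \eqref{eq:sym},
\[
 \E\,d_\cH(P_n^Y,P)\ge\E\,d_\cH(\tilde P,P)\ge n^{-1/2}(cN/W-1)
 \ge(c\sqrt{\log M}-C)R_n .
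\]
Since $M$ is arbitrarily large, no constant factor suffices. \qed

\subsection{Additional lemmas}\label{sec:add}

The first lemma says that a fast oscillation in a null direction is invisible
to $\DD f$, although $\DD f$ is only bounded.

\begin{lem}\label{lem:osc}
Let $\omega$ be one of the vectors $\omega_i$, let $\delta>0$, and put
$\Phi_\delta(x)=\Phi(\omega\cdot x/\delta)$.
\begin{enumerate}
\item[(i)] If $V\in C^1(\cX)$, then
$|\int_\cX V(\Phi_\delta-1)|\le C\delta\|V\|_{C^1}$.
\item[(ii)] If $V$ is a compactly supported $C^1$ tensor field, then
\[
 \Big|\int(\Phi_\delta-1)\,V\cdot\DD f\Big|
 \le C\delta\,\|\nabla V\|_{L^1}\|\nabla^kf\|_\infty .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nu=\omega/|\omega|^2$ and $G(x)=\delta\,G_0(\omega\cdot x/\delta)$, where
$G_0$ is a periodic primitive of $\Phi-1$. Then $|G|\le C\delta$,
$\partial_\nu G=\Phi_\delta-1$, and $\partial_\tau G=0$ for $\tau\perp\omega$.
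Part (i) is an integration by parts.

The symbol of each component of $\DD$ is homogeneous of degree $k$ and vanishes
at $\omega$. Expanding it in an orthogonal basis containing $\omega$, we see
that this component of $\DD f$ is a sum of terms $\partial_\tau u$, with
$\tau\perp\omega$ and $u$ a derivative of $f$ of order $k-1$. For each term and
scalar $V$,
\[
 \int V\,\partial_\nu G\,\partial_\tau u
 =\int V(\partial_\nu G\,\partial_\tau u-\partial_\tau G\,\partial_\nu u)
 =-\int G(\partial_\nu V\,\partial_\tau u-\partial_\tau V\,\partial_\nu u).
\]
This holds for smooth $u$, and hence for Lipschitz $u$. It proves (ii).
\end{proof}

The second lemma is the form of Lemma~\ref{lem:disp} used in Step 3.

\begin{lem}\label{lem:block}
Let $k\ge2$ and $d\ge2k+2$. Let $M\ge2$ be a power of $2$ and
$S_M=\{0\}\times\{0,\dots,M-1\}^{d-1}$. There are an integer $C_1$, independent
of $M$, and a measurable function $Z\ge0$ on $\R^{S_M}$ with the following
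properties. First, $\E Z(g)\le CM^{d-1}/\sqrt{\log M}$. Second, for each
$g\in\R^{S_M}$ there is a smooth tensor field $v$, supported in
$[-41M,41M]^d$ and with $\|v\|_{C^1}\le CM^{C_1}|g|$, such that
\[
 \Big|\sum_{p\in S_M}g_p(f-I_Mf)(p)-\int v\cdot\DD f\Big|
 \le Z(g)\,\|\nabla^kf\|_\infty
\]
for every $f$ on $\R^d$ with bounded derivatives of order $k$.
\end{lem}

\begin{proof}
Denote the sum by $\mathcal A(f)$. Let $Z_0(g)$ be the supremum of
$|\mathcal A(f)|$ over the smooth $f$ with $\Box f=0$ and $|\nabla^kf|\le1$ on
$[-20M,20M]^d$. Clearly $Z_0(g)\le CM^{k+d}|g|$.

\emph{Exact solutions.} On $S_M$ we have
$f-I_Mf=\sum_\rho(I_\rho-I_{2\rho})f$, where $\rho=1,2,4,\dots,M/2$. Fix $\rho$
and put $r=M/(2\rho)$. Sort the cubes of side $\rho$ that meet $S_M$ into
$2^{d-1}$ classes, according to their position in the parent cube. In each
class, the corners $a$ form a translate of
$\{0\}\times2\rho\{0,\dots,r-1\}^{d-1}$. On the cube with corner $a$,
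\[
 (I_\rho-I_{2\rho})f(x)=\sum_\beta A_\beta f(a)\Big(\frac{x-a}\rho\Big)^\beta,
\]
with a bounded number of terms. Each $A_\beta$ is a finite difference operator
at scale $\rho$, with bounded coefficients that depend only on the class. It
annihilates the polynomials of degree less than $k$. Hence $\Box A_\beta f=0$,
and $|\nabla^lA_\beta f|\le C\rho^{k-l}$ for $l\le2$ by Taylor's formula.

The contribution of one class and one $\beta$ to $\mathcal A(f)$ is
$\sum_aG_aA_\beta f(a)$, where the $G_a$ are i.i.d.\ centered Gaussian
variables of variance at most $\rho^{d-1}$. Apply Lemma~\ref{lem:disp},
rescaled by $2\rho$, for each of the $r^{d-4}$ values of the coordinate $z$.
Since $k-(d-1)/2\le-1/2$, we get
\[
 \E Z_0\le C\sum_\rho\frac{\rho^k\rho^{(d-1)/2}(M/\rho)^{d-1}}
 {\sqrt{\log(M/\rho)}}\le\frac{CM^{d-1}}{\sqrt{\log M}} .
\]

\emph{General functions.} Let $\varphi$ be smooth and supported in the unit
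ball of $\R^d$, with integral $1$ and vanishing moments of orders
$1,\dots,k-1$. Put $\varphi_M=M^d\varphi(M\,\cdot)$ and $\bar f=f*\varphi_M$.
Then
\[
 \|f-\bar f\|_\infty\le CM^{-k}\|\nabla^kf\|_\infty,\qquad
 \|\nabla^k\bar f\|_\infty\le C\|\nabla^kf\|_\infty .
\]
Consider the seminorm $\mathfrak n(f)=\|\DD\bar f\|_{C^k([-40M,40M]^d)}$. Let
$f^\circ$ be $\bar f$ minus its Taylor polynomial of degree $k-1$ at $0$. Then
$\mathcal A(f^\circ)=\mathcal A(\bar f)$ and $\DD f^\circ=\DD\bar f$. The
derivatives of $\Box f^\circ$ of order less than $k-2$ vanish at $0$. So
$\Box f^\circ$ has $C^k$ norm at most $CM^k\mathfrak n(f)$ on $[-40M,40M]^d$.

By the formulas of Duhamel and Kirchhoff, the function
\[
 h(t,y,z)=t^2\int_0^1(1-s)\operatorname*{avg}_{|\xi|=1}
 (\Box f^\circ)\big(ts,\,y+t(1-s)\xi,\,z\big)\,ds
\]
solves $\Box h=\Box f^\circ$. It satisfies
$|\nabla^kh|\le CM^{k+2}\mathfrak n(f)$ on $[-20M,20M]^d$. It vanishes on
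$\{t=0\}$, and $\mathcal A$ only involves values on this hyperplane, so
$\mathcal A(h)=0$. Applying the definition of $Z_0$ to $f^\circ-h$ gives
\[
 |\mathcal A(f)|\le Z(g)\|\nabla^kf\|_\infty+CM^{2k+d+2}|g|\,\mathfrak n(f),
 \qquad Z(g)=CZ_0(g)+CM^{-k}\sum_p|g_p| .
\]
This $Z$ has the required expectation. By Hahn--Banach, $\mathcal A$ is the sum
of two linear functionals, each dominated by one of the two terms on the right.
The second one has the form
$f\mapsto\sum_{|\beta|\le k}\int D^\beta\DD\bar f\cdot d\mu_\beta$, with
measures $\mu_\beta$ on $[-40M,40M]^d$ of total variation at most
$CM^{2k+d+2}|g|$. Since $D^\beta\DD\bar f=\DD f*D^\beta\varphi_M$, this
functional equals $\int v\cdot\DD f$ for a field $v$ with the stated
properties.
\end{proof}

\end{document}
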